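# AutoInit at Finite Width: An $N^{1/6}$ Depth Barrier for Bias-Free GELU and SiLU MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoInit rescales the layers of a network until the batch-averaged Jacobian norm of every block equals one. We ask at what depth these local conditions stop controlling the Jacobian across all hidden layers. We answer this for GELU and SiLU multi-layer perceptrons of width $N$ with Gaussian weights, unit-norm inputs, a fixed input layer, and no biases, normalization or skip connections. The answer is $N^{1/6}$, far below the depth of order $N$ at which finite width matters for ReLU.

For a network tuned exactly on a fixed batch of $n$ inputs, we find the limit law of the Jacobian norm on this scale. For $n\ge2$ and any much larger polynomial depth, the gradient condenses on one input of the batch. Its squared Jacobian norm grows by a factor $2n/(n+1)$ per layer and the others shrink by $n/(n+1)$, although every block is exactly critical. Finally, we show that the exponent cannot be improved. With high probability, on $2\lceil\log^3N\rceil$ orthonormal inputs, no layerwise scalar gains keep all Jacobian norms between fixed positive bounds beyond depth of order $N^{1/6}$, even if the gains depend on all the weights.

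## 1 Introduction

A deep network is hard to train if its gradients explode or vanish at initialization. One body of work prevents this by computing critical weight variances at infinite width [2–4]. For ReLU-like and tanh-like activations, the corrections at width $N$ and depth $L$ are governed by the ratio $L/N$ [5–7], and Caesar [8] has computed the resulting shift of the critical line.

GELU and SiLU are more delicate, because the zero fixed point of their variance map is unstable [7]. Price et al. [9] found a related instability for sparsifying activations, and Lesser and Chowdhury [10] counteract that of SiLU by mixing it with tanh. Li, Nica and Roy [11] flatten smooth activations as the width grows, and characterize when norms then explode at depth of order $N$.

A second body of work measures the sampled network and adjusts one scale per layer. It includes LSUV [12], MetaInit [13], GradInit [14], and the AutoInit algorithm of He, Doshi and Gromov [1]. AutoInit sets the Jacobian norm of each block to one, and relies on the infinite-width factorization of these norms to control the whole network. Since it acts on the actual weights, one might expect it to remove both the finite-width error and the instability of GELU.

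The theory above does not decide whether it does, because the tuned scales vary with depth, depend on the weights, and couple the inputs of the batch. We settle the question for bias-free GELU and SiLU multi-layer perceptrons (MLPs). Tuning stabilizes the common size of the signals, but the differences between inputs keep growing. They reach order one at depth $N^{1/6}$.

### 1.1 Block Criticality

We consider activations

$$\phi(h)=h\,(1+s(h)),$$

where $s$ is odd, real analytic, concave on $[0,\infty)$, tends to $1$ at $+\infty$, and has $h^2s''(h)$ bounded. Put $\gamma=s'(0)^2>0$. The choices $s(h)=\operatorname{erf}(h/\sqrt2)$ and $s(h)=\tanh(h/2)$ give GELU and SiLU, up to a factor $2$ that the gains below absorb.

For a unit vector $x\in\mathbb R^{N_0}$, the preactivations $h^l(x)\in\mathbb R^N$ are

$$h^1(x)=W^1x,\qquad h^{l+1}(x)=a_l\,W^{l+1}\phi(h^l(x)).\tag{1}$$

All weights are independent, with $W^1_{ij}\sim\mathcal N(0,q)$ for a fixed $q>0$, and $W^l_{ij}\sim\mathcal N(0,1/N)$ for $l\ge2$. The scalars $a_l$ are the *gains*. All our results concern this model.

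**Definition 1.1 (Partial Jacobian norms).** For an input $x$ and a batch $B$, let

$$\mathcal J^{l,l'}(x)=\frac1N\left\|\frac{\partial h^{l'}(x)}{\partial h^l(x)}\right\|_F^2,\qquad \mathcal J_B^{l,l'}=\frac1{|B|}\sum_{x\in B}\mathcal J^{l,l'}(x).$$

The second quantity is the average partial Jacobian norm (APJN) of [1, 2], evaluated on one instance of the network. Block $l$ is *critical* if $\mathcal J_B^{l,l+1}=1$.

### 1.2 The Tuned Network

AutoInit runs gradient descent on the loss $\frac12\sum_{l<L}(\log\mathcal J_B^{l,l+1})^2$. Now $\mathcal J_B^{l,l+1}$ is $a_l^2$ times a function of $a_1,\dots,a_{l-1}$. Hence the matrix $(\partial\log\mathcal J_B^{l,l+1}/\partial a_m)$ is triangular with diagonal entries $2/a_l$, and every block is critical at a stationary point. These equations determine positive gains one after another, independently of $L$.

**Definition 1.2 (Tuned network).** The network *tuned on $B$* is (1) with the unique positive gains for which $\mathcal J_B^{l,l+1}=1$ for all $l\ge1$.

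**Remark 1.1.** These gains exist almost surely. Otherwise all coordinates of some $h^l(x)$ would be zeros of $\phi'$. The ratio of two coordinates would then lie in a countable set, whereas it does not depend on $a_{l-1}$ and has a continuous law.

Section 2 describes the Jacobians of the tuned network. Section 3 treats arbitrary gains. The proofs are in Appendix A. Throughout, $T=N^{1/6}$.

## 2 AutoInit for GELU and SiLU Networks

Fix a finite set $X$ of distinct unit inputs and a batch $B\subseteq X$ of size $n\ge1$. The inputs in $X\setminus B$ are held out from tuning.

The limit is driven by a centered Gaussian vector $(\xi_x)_{x\in X}$, given explicitly in (13). Its coordinates are almost surely distinct. Let $\xi_*=\max_{y\in B}\xi_y$, and for $r\ge\xi_*$ define

$$\Pi(r)=\prod_{y\in B}(r-\xi_y)^{1/n},\qquad \tau(r)=\frac13\int_r^\infty\Pi(v)^{-4/3}\,dv.\tag{2}$$

Set $\tau_*=\tau(\xi_*)$ and $\tau_x=\tau(\max\{\xi_x,\xi_*\})$. The integrand has a singularity of order $4/(3n)$ at $\xi_*$, so $\tau_*$ is finite exactly when $n\ge2$. Let $r(t)$, for $0<t<\tau_*$, be the inverse function of $\tau$.

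**Theorem 2.1 (Limit law and condensation).** *Fix $D\ge1$. The networks tuned on $B$ can be coupled with $\xi$ so that, almost surely, the following hold for every $x\in X$ as $N\to\infty$.*

*(a) For $0<t<\tau_x$,*

$$\mathcal J^{1,\lceil tT\rceil}(x)\longrightarrow \mathcal J_x(t):=\left(\frac{\Pi(r(t))}{r(t)-\xi_x}\right)^{4/3}.$$

*(b) For every $t>0$,*

$$\frac1T\log\mathcal J^{1,\lceil tT\rceil}(x)\longrightarrow \mathbf 1_{\{\xi_x\ge\xi_*\}}(t-\tau_x)_+\log2-(t-\tau_*)_+\log\Big(1+\frac1n\Big).$$

*(c) If $n\ge2$, $L/T\to\infty$ and $L\le N^D$, then*

$$\mathcal J^{1,L}(x)^{1/L}\longrightarrow\begin{cases}2n/(n+1)&\text{if }\xi_x\ge\xi_*,\\ n/(n+1)&\text{if }\xi_x<\xi_*.\end{cases}$$

The coupling is a way to state joint convergence in distribution. The activation and $q$ enter the limit only through the covariance of $\xi$.

**Remark 2.1.** Exactly one input of the batch has $\xi_x\ge\xi_*$. In the regime of (c), therefore,

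$$\prod_{l<L}\mathcal J_B^{l,l+1}=1\qquad\text{but}\qquad\mathcal J_B^{1,L}=\Big(\frac{2n}{n+1}+o(1)\Big)^L.$$

A larger batch gives a higher rate of explosion.

**Remark 2.2.** For networks without BatchNorm, [1] recommends a batch of one input $y$. Then

$$\mathcal J_x(t)=\big(1-(\xi_x-\xi_y)\,t^3\big)^{-4/3}.$$

For each held-out input this diverges at a finite $t$ with probability $1/2$. By (b), the Jacobian norm then grows at the exponential rate $\log 2$ per layer.

**Origin of the exponent.** We first give the argument informally. Let $K_x^l$ be the preactivation variance of input $x$. When it is small, layer $l$ multiplies it by $a_l^2(1+3\gamma K_x^l)$, and multiplies the Jacobian norm by $a_l^2(1+4\gamma K_x^l)$. These are the small-variance expansions of [7]. Keeping the Jacobian norm of order one therefore forces $\sum_{m\le l}\gamma K_x^m=\log l+O(1)$.

Now remove the gains by setting $p_x^l=a_1^2\cdots a_{l-1}^2/K_x^l$. Then $p_x^l\asymp l^{-3}$ as long as the Jacobian norm is of order one. On the other hand,

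$$p_x^{l+1}\approx p_x^l-3\gamma\,a_1^2\cdots a_{l-1}^2 .$$

The decrement is the same for all inputs, so the differences $p_x^l-p_y^l$ are nearly conserved, whatever the gains are. The first layers create differences of order $N^{-1/2}$. The two facts are compatible only while $l^{-3}\gtrsim N^{-1/2}$.

## 3 General Tuning Strategies

In practice AutoInit uses a noisy estimator of the APJN, stops early, and may add a penalty on the forward pass. A cleverer algorithm could also try to use its many gains to cancel the noise of the first layers. The next theorem covers all these possibilities at once.

**Theorem 3.1 (Depth barrier).**

*(a) Let $X$ consist of $2\lceil\log^3N\rceil$ orthonormal inputs. For every $R>1$ there is $A=A(R,\phi,q)$ such that, with probability tending to one, there are no real gains $a_1,a_2,\dots$ for which*

$$R^{-1}\le\mathcal J^{1,l}(x)\le R\qquad\text{for all }x\in X\text{ and all }l\le AN^{1/6}.\tag{3}$$

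*(b) Let $X$ be any deterministic set of at most $N$ unit inputs, and tune the network on a deterministic nonempty $B\subseteq X$. Then, in probability,*

$$\max_{x\in X}\ \max_{l\le N^{1/6}/\log N}\big|\mathcal J^{1,l}(x)-1\big|\longrightarrow0.$$

Part (a) applies to every rule that rescales the hidden weight matrices of (1), including rules that see the weights and the inputs. By (b), AutoInit attains the optimal exponent. The barrier comes from the activation: for ReLU with constant Kaiming gain, the Jacobian norm at a given input concentrates whenever $L=o(N)$ [5].

## 4 Conclusions

In the bias-free GELU and SiLU networks (1), block criticality controls the full Jacobian up to depth of order $N^{1/6}$. The breakdown has an explicit limit law and, for batches of at least two inputs, ends with one input carrying the gradient of the batch. On polylogarithmically many orthonormal inputs, no other choice of scalar gains improves the exponent.

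The results are asymptotic and concern initialization only. They do not cover biases, normalization, residual connections, or an input variance that depends on $N$. In particular they do not apply to the ResMLP and VGG experiments of [1]. Theorem 3.1 shows that going deeper requires some change beyond rescaling the hidden layers.

## A Theoretical Details

We write $u\asymp v$ if $u/v$ lies between two positive constants, and $u\sim v$ if $u/v\to1$ as $N\to\infty$. Constants $c,C$ may change from line to line, but never depend on $N$ or on the layer. Put

$$\varepsilon=N^{-1/2}(\log N)^{2/3},\qquad m_0=\lceil(\log N)^{3/4}\rceil.$$

We use two standard bounds [15]. By Bernstein's inequality, an average of $k$ independent centered variables with bounded sub-exponential norms exceeds $\delta\le1$ in absolute value with probability at most $2e^{-ck\delta^2}$. Also, $\mathbb P(\|W^l\|>3)\le2e^{-cN}$ for $l\ge2$.

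### A.1 Gaussian Averages

Let $z,\tilde z$ be standard Gaussians with correlation $\rho$, and let $h=\sqrt Kz$. Define

$$g(K)=\frac{\mathbb E\,\phi(h)^2}{K},\qquad f(K,\rho)=\mathbb E[\phi'(h)^2\tilde z^2],\qquad\psi(K)=\frac{\mathbb E[z\,\phi(h)\phi'(h)]}{\sqrt K}=(Kg)'.$$

Write $f(K)=f(K,0)$ and $G(K,K',\rho)=\mathbb E[\phi(\sqrt Kz)\phi(\sqrt{K'}\tilde z)]/\sqrt{KK'}$.

**Lemma A.1.**

1. *We have $1<g<2$, $1\le\psi\le3$ and $1\le f(K,\rho)\le5$. Moreover $g<f\le1+\frac43(g-1)$, $f\le1+4\gamma K$, and $f'$ is bounded.*
2. *Uniformly in $\rho$, we have $f(K,\rho)-f(K)=O(\rho^2K)$ and*
$$g=1+3\gamma K+O(K^2),\quad\psi=1+6\gamma K+O(K^2),\quad f(K,\rho)=1+(4+8\rho^2)\gamma K+O(K^2).$$
3. *As $K\to\infty$, both $g(K)$ and $f(K,\rho)$ tend to $2$, uniformly in $\rho$.*
4. *The functions $g,f,\psi,G$ and $\mathbb E[\phi(\sqrt Kz)^2\phi(\sqrt{K'}\tilde z)^2]/(KK')$ are Lipschitz in $(\log K,\log K',\rho)$.*

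*Proof.* Write $s=s(h)$ and $d=hs'(h)$, so that $\phi'=1+s+d$. Both $s$ and $d$ are odd. Concavity and analyticity give $0\le d\le s<1$ and $s\le\sqrt\gamma\,h$ for $h\ge0$. Dropping odd terms, we get

$$g=1+\mathbb E[z^2s^2],\quad\psi=1+\mathbb E[z^2s(s+d)],\quad f(K,\rho)=1+\mathbb E[(1-\rho^2+\rho^2z^2)(s+d)^2].$$

Gaussian integration by parts gives $g-1=\mathbb E[s^2+2sd]$. Hence $f-g=\mathbb E\,d^2\in(0,(g-1)/3]$. The function $s+d$ vanishes at $0$ and has bounded derivative, so $f'$ is bounded. The other bounds in part 1 are immediate.

Part 2 follows because both $s$ and $d$ equal $\sqrt\gamma\,h+O(|h|^3)$. Part 3 follows by dominated convergence, since $d\le2(s(h)-s(h/2))\to0$ as $h\to\infty$.

For part 4, note that $\phi(h)/h$, $\phi'$ and $h\phi''$ are bounded. This bounds the derivatives in $\log K$ and $\log K'$. The dependence of $f$ on $\rho$ is explicit. For the other two functions of $\rho$, use $\partial_\rho\mathbb E[U(z)V(\tilde z)]=\mathbb E[U'(z)V'(\tilde z)]$. ∎

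### A.2 Concentration

Write $u^l(x)=\phi(h^l(x))$. Define $K_x^1=q$, and define $K_x^{l+1}$ and $\eta_x^l$ by

$$K_x^{l+1}=\frac{a_l^2}N|u^l(x)|^2=a_l^2\,K_x^l\,g(K_x^l)\,(1+\eta_x^l).\tag{4}$$

For an input $x$ and an index $j\le N$, introduce the tangent vectors $b^1=e_j$ and $b^{l+1}=a_l\,\phi'(h^{l+1})\odot W^{l+1}b^l$. Then

$$\mathcal J^{1,l+1}(x)=\frac{a_l^2}N\sum_{j}\phi'(h_j^1)^2\,\big|W^{l+1}b^l_{(j)}\big|^2.\tag{5}$$

Let $\rho^l$ be the cosine of the angle between $b^l$ and $u^l$. This alignment is also tracked in [8]. Let $\kappa^l_{xy}$ be the cosine between $u^l(x)$ and $u^l(y)$, with $\kappa^0_{xy}=\langle x,y\rangle$.

We call layer $l$ *$\delta$-accurate* if, for all $x,y\in X$ and all $j$, the following relations hold with error at most $\delta$. Here $K=K^l_x$.

$$\frac{\langle u^l(x),u^l(y)\rangle}{N\sqrt{K_x^lK_y^l}}\approx G(K_x^l,K_y^l,\kappa_{xy}^{l-1}),\qquad\frac{|\phi'(h^l)|^2}N\approx f(K),\qquad\frac{|W^{l+1}b^l|^2}{|b^l|^2}\approx1,$$

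$$\frac{|b^l|^2}{a_{l-1}^2|b^{l-1}|^2}\approx f(K,\rho^{l-1}),\qquad\frac{\langle b^l,u^l\rangle}{|a_{l-1}|\,|b^{l-1}|\sqrt{NK}}\approx\rho^{l-1}\psi(K).$$

For $l=1$, the last two are replaced by $|\rho^1|\le\delta$. Accuracy of layer $l$ involves only the gains $a_1,\dots,a_{l-1}$. Taking $x=y$ shows that it implies $|\eta_x^l|\le\delta$.

If the layers up to $l$ are $\delta$-accurate with $\delta$ small, comparing the sums (5) term by term gives

$$\frac{\mathcal J^{1,l+1}(x)}{\mathcal J^{1,l}(x)}=a_l^2\,\tilde f_x^l\,(1+O(\delta)).\tag{6}$$

Here $\tilde f_x^l$ is a weighted average over $j$ of $f(K_x^l,\rho^{l-1})$, and $\tilde f^1_x=f(q)$.

**Lemma A.2.** *Let $|X|\le N$, and fix $D\ge1$ and $\Lambda>1$. Each of the following holds with probability tending to one.*

*(a) In the tuned network, every layer $l\le N^D$ is $\varepsilon$-accurate, and*

$$a_l^{-2}=F_l+O(\varepsilon),\qquad F_l:=\frac1{|B|}\sum_{y\in B}f(K_y^l).\tag{7}$$

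*(b) Simultaneously for all gains with $\Lambda^{-1}\le|a_m|\le\Lambda$, every layer $l\le T\log N$ is $l\varepsilon$-accurate.*

*Proof.* Suppose first that $a_{l-1}$ is determined by $W^1,\dots,W^{l-1}$, as are the earlier gains. Given these matrices, the rows of $W^l$ produce independent Gaussian vectors whose correlations are $\kappa^{l-1}_{xy}$ and $\rho^{l-1}$. Each accuracy relation then compares an average of $N$ independent, uniformly sub-exponential variables with its mean. For the third relation we condition on $W^l$ as well. So each relation fails at tolerance $\delta/2$ with probability at most $2e^{-cN\delta^2}$. A bound of the same form holds for $\rho^1=\phi(h^1_j)/|u^1|$ by the Gaussian tail estimate.

(a) Let $\bar a_l^{-2}$ be the batch average of $|\phi'(h^l)|^2/N$. Given $W^1,\dots,W^l$, it is the mean of

$$a_l^{-2}=\frac1{N^2}\sum_{i,j}\big(\sqrt N\,W_{ij}^{l+1}\big)^2\cdot\frac1{|B|}\sum_{y\in B}\phi'(h_j^l(y))^2 .$$

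This is an average of $N^2$ independent terms. Thus $|a_l^{-2}-\bar a_l^{-2}|\le(\log N)/N$, except with probability $2e^{-c\log^2N}$. Accuracy of layer $l$ gives $\bar a_l^{-2}=F_l+O(\varepsilon)$, and hence (7).

The first paragraph applies to layer $l+1$ computed with $\bar a_l$. Replacing $\bar a_l$ by $a_l$ changes $\log K^{l+1}_x$ by $O((\log N)/N)$ and leaves the underlying standard Gaussian vectors unchanged. Each of these vectors has squared norm at most $2N$, except with probability $2e^{-cN}$. Since $hs'$ and $h\phi''$ are bounded, both sides of the relations other than the third change by $O((\log N)/N)$. The third relation needs no replacement, because $a_l$ is independent of $W^{l+2}$.

We conclude by induction on $l$ and a union bound over polynomially many events, each of probability $O(e^{-c(\log N)^{4/3}})$.

(b) Work on the event that $\|W^m\|\le3$ for $2\le m\le T\log N+1$ and $|h^1(x)|^2\le2qN$ for all $x$. Since $\phi'$ and $\phi''$ are bounded, induction gives $|h^l|\le C^l\sqrt N$ and $|b^l|\le C^l$. It also shows that both vectors are $C^l\sqrt N$-Lipschitz in the gains.

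Suppose the layers before $l$ are accurate for all admissible gains. Then the denominators in the relations for layer $l$ are at least $C^{-l}$. For the third relation this follows from the fourth, which we establish first. Both sides of each relation are therefore $C^lN$-Lipschitz in the gains.

It suffices to check tolerance $l\varepsilon/2$ on a grid of mesh $N^{-3l}$, which has at most $N^{4l^2}$ points. The total failure probability is at most

$$\sum_{l\ge1}CN^{4l^2+2}e^{-cl^2(\log N)^{4/3}}\to0.\qquad∎$$

### A.3 Factorization and a Conservation Law

This subsection is deterministic. Define

$$S_l=\prod_{m<l}a_m^2,\qquad P_x^l=S_l\prod_{m<l}f(K_x^m),\qquad p_x^l=\frac{S_l}{K_x^l}.$$

The number $P_x^l$ is the value of $\mathcal J^{1,l}(x)$ that factorization predicts. By (4),

$$p_x^1=1/q,\qquad p_x^{l+1}(1+\eta_x^l)=p_x^l/g(K_x^l).\tag{8}$$

**Lemma A.3.** *Let $L\le T\log N$. Suppose that for all $l\le L$, layer $l$ is $l\varepsilon$-accurate and $R^{-1}\le P_x^l\le R$. Then, uniformly for $l\le L$,*

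$$K_x^l\asymp l^{-1},\qquad p_x^l\asymp l^{-3},\qquad\mathcal J^{1,l+1}(x)\sim P_x^{l+1}.$$

*The constants depend only on $R,\phi,q$.*

*Proof.* We drop the index $x$. Since $L^2\varepsilon\to0$, any product of factors $1+O(l\varepsilon)$ over $l\le L$ is $1+o(1)$.

Put $w_l=q^{-1}\prod_{m<l}(f/g)(K^m)$, so that $K^l\sim P^l/w_l$. Since $f>g$, we get $K^l\le2qR$. On this range $f/g-1\asymp K$, by Lemma A.1. Therefore $w_{l+1}-w_l\asymp w_lK^l\asymp1$, which gives $w_l\asymp l$ and $K^l\asymp1/l$.

As $\log(f/g)=\gamma K+O(K^2)$, it follows that

$$\sum_{m\le l}\gamma K^m=\log l+O(1).\tag{9}$$

Now (8) and $\log g=3\gamma K+O(K^2)$ give $p^l\asymp l^{-3}$.

Accuracy gives $\rho^l=\rho^{l-1}\psi/\sqrt{g\,f(K^l,\rho^{l-1})}+O(l\varepsilon)$, where $\psi$ and $g$ are evaluated at $K^l$. Since $6-\frac32-2=\frac52$, Lemma A.1 yields

$$|\rho^l|\le|\rho^{l-1}|\exp\big(\tfrac52\gamma K^l+C(K^l)^2\big)+Cl\varepsilon.$$

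By (9), $|\rho^l|\le C\sum_{m\le l}m\varepsilon\,(l/m)^{5/2}\le C\varepsilon l^{5/2}$. Hence $\tilde f^l/f(K^l)=1+O(\varepsilon^2l^4)$. Since $\varepsilon^2L^5\to0$, multiplying the relations (6) proves the last claim. ∎

**Lemma A.4.** *Suppose $x$ and $y$ both satisfy the hypotheses of Lemma A.3. Then for $l\le L$,*

$$\frac{p_y^l-p_x^l}{\Theta_l}=\sum_{m<l}\frac{p_x^{m+1}\eta_x^m-p_y^{m+1}\eta_y^m}{\Theta_{m+1}},\qquad\Theta_l=\prod_{m<l}\theta_m.\tag{10}$$

*Here $\theta_m$ is the value of $\psi/g^2$ at a point between $K_x^m$ and $K_y^m$. Moreover $\theta_m=1+O(m^{-2})$, $\Theta_l\asymp1$, and $|p_x^l-p_y^l|\le C\varepsilon$.*

*Proof.* The derivative of $p\mapsto p/g(S_m/p)$ is $\psi/g^2$, evaluated at $S_m/p$. By (8) and the mean value theorem,

$$p_y^{m+1}-p_x^{m+1}=\theta_m(p_y^m-p_x^m)+p_x^{m+1}\eta_x^m-p_y^{m+1}\eta_y^m.$$

Dividing by $\Theta_{m+1}$ and summing gives (10). By Lemma A.1, $\psi/g^2$ lies in $[\frac14,3]$. It also equals $1+O(K^2)$, because the linear terms cancel. This gives the bounds on $\theta_m$ and $\Theta_l$. Finally, the $m$-th term of (10) is $O(\varepsilon m^{-2})$. ∎

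### A.4 Proof of Theorem 3.1

**Part (b).** Work on the event of Lemma A.2(a). Suppose $L\le T/\log N$ and $P_x^l\in[\frac12,2]$ for all $x\in X$ and $l\le L$. This is true for $L=1$.

Lemmas A.3 and A.4 give $|K_x^l/K_y^l-1|\le C\varepsilon l^3$, and so $|K_x^l-K_y^l|\le C\varepsilon l^2$. Since $f'$ is bounded, (7) gives $a_l^2f(K_x^l)=1+O(\varepsilon l^2)$. Thus

$$|\log P_x^{L+1}|\le C\varepsilon L^3=o(1).$$

This closes the induction on $L$, and Lemma A.3 finishes the proof. ∎

**Part (a).** Let $M=\lceil\log^3N\rceil$ and split $X$ into pairs $(x_i,y_i)$, $i\le M$. Take $\Lambda=3R$ in Lemma A.2(b). Let $\sigma_i$ be the sign of $\eta^1_{x_i}-\eta^1_{y_i}$, which does not depend on the gains, and set

$$U_m=\frac1M\sum_{i=1}^M\sigma_i\,(\eta^m_{x_i}-\eta^m_{y_i}).$$

We show that $U_1$ is of order $N^{-1/2}$, and that no gains let the later layers cancel it.

*Step 1: the first layer.* The inputs are orthonormal, so the variables $\sqrt N|\eta^1_{x_i}-\eta^1_{y_i}|$ are independent and identically distributed. Their second moments are bounded. By the central limit theorem their common mean has a positive limit. Chebyshev's inequality gives $U_1\ge cN^{-1/2}$ with probability tending to one.

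*Step 2: the next layers.* On the event of Lemma A.2(b), for all admissible gains,

$$\log K_x^{m+1}=\log\big(a_m^2K_x^mg(K_x^m)\big)+O(m\varepsilon),\qquad\kappa^m_{xy}=\frac{G(K_x^m,K_y^m,\kappa^{m-1}_{xy})}{\sqrt{g(K_x^m)g(K_y^m)}}+O(m\varepsilon).$$

By Lemma A.1(4) and induction, the numbers $\log K_x^m$ for different $x$ agree to within $C^m\varepsilon$. So do the numbers $\kappa^{m-1}_{xy}$ for different pairs $x\ne y$. For $m\le m_0+1$, this error is at most $N^{-1/3}$.

Fix the gains and $2\le m\le m_0$. Condition on $W^1,\dots,W^{m-1}$, and assume that these agreements hold at layer $m$. Then $U_m$ is an average of $N$ independent copies of

$$\zeta=\frac1M\sum_i\sigma_i(Q_{x_i}-Q_{y_i}),\qquad Q_x=\frac{\phi(h_1^m(x))^2}{K_x^m\,g(K_x^m)}.$$

The variable $\zeta$ is centered and has bounded sub-exponential norm. For $i\ne i'$, the four terms of $\operatorname{Cov}(Q_{x_i}-Q_{y_i},\,Q_{x_{i'}}-Q_{y_{i'}})$ cancel up to $O(N^{-1/3})$, by Lemma A.1(4). Hence $\operatorname{Var}\zeta\le v:=C/M$, and

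$$\mathbb Ee^{\lambda\zeta}\le\exp(\lambda^2v/2+C|\lambda|^3)\qquad\text{for small }|\lambda|.$$

Take $\delta=(\log N)^{-1/5}$ and $\lambda=\pm\delta/(v\sqrt N)$. Markov's inequality gives

$$\mathbb P\big(|U_m|>\delta N^{-1/2}\big)\le2e^{-\delta^2/(2v)+o(1)}\le3e^{-c(\log N)^{13/5}}.$$

For $m\le m_0$, the grids in the proof of Lemma A.2(b) have $\exp(O((\log N)^{5/2}))$ points in total. A union bound and the Lipschitz estimate from that proof show that, with probability tending to one,

$$|U_m|\le2\delta N^{-1/2}\qquad\text{for }2\le m\le m_0\text{ and all admissible gains.}\tag{11}$$

*Step 3: the contradiction.* Work on the events above, and suppose some gains satisfy (3). Put $L=\lfloor AT\rfloor$.

If $l<L$ and $a_1,\dots,a_{l-1}$ are admissible, then (6) gives $a_l^2\in[1/(6R^2),2R^2]$. So all of $a_1,\dots,a_{L-1}$ are admissible. A second induction, using Lemma A.3, gives $P_x^l\in[1/(2R),2R]$ for all $l\le L$.

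Apply (10) to each pair, multiply by $\sigma_i$, and average over $i$. The terms with $m>m_0$ contribute $O(\varepsilon/m_0)=o(N^{-1/2})$. For $m\le m_0$, the agreements of Step 2 show that all the coefficients $p^{m+1}/\Theta_{m+1}$ equal $\beta_m(1+O(N^{-1/4}))$. Here $\beta_m\asymp m^{-3}$ depends on neither the input nor the pair. Step 1 and (11) now give

$$\frac1M\sum_i\sigma_i\frac{p_{y_i}^L-p_{x_i}^L}{\Theta_L^{(i)}}=\sum_{m\le m_0}\beta_mU_m+o(N^{-1/2})\ge cN^{-1/2}.\tag{12}$$

By Lemmas A.3 and A.4, the left side is at most $CL^{-3}\le2CA^{-3}N^{-1/2}$. Neither $c$ nor $C$ depends on $A$, so this is impossible for large $A$. ∎

### A.5 Proof of Theorem 2.1(a)

**The Gaussian vector.** Let $k_1=q$ and $k_{m+1}=k_m\,g(k_m)/f(k_m)$. Define centered Gaussian vectors $(H_x^m)_{x\in X}$ by

$$\mathbb E[H_x^1H_y^1]=q\langle x,y\rangle,\qquad\mathbb E[H_x^{m+1}H_y^{m+1}]=\frac{\mathbb E[\phi(H_x^m)\phi(H_y^m)]}{f(k_m)}.$$

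They describe the tuned network at infinite width. On the event of Lemma A.2(a), for each fixed $m$, induction shows that $K_x^m\to k_m$ and that $\kappa^{m-1}_{xy}$ tends to the correlation of $H^m_x$ and $H^m_y$.

Let $Z^1,Z^2,\dots$ be independent centered Gaussian vectors, where $Z^m$ has the covariance of $\big(\phi(H_x^m)^2/(k_mg(k_m))\big)_{x\in X}$. Put

$$\Gamma=\prod_{m\ge1}\frac{g(k_m)^{4/3}}{f(k_m)},\qquad\mu=(\gamma\Gamma)^3q^4,$$

and define

$$\xi_x=\sum_{m\ge1}\omega_mZ_x^m,\qquad\omega_m=\frac\mu q\prod_{i\le m}\frac1{g(k_i)}\prod_{i>m}\frac{\psi(k_i)}{g(k_i)^2}.\tag{13}$$

The first part of the proof of Lemma A.3, with $\eta=0$ and $P=1$, gives $k_m\asymp1/m$ and (9). So the infinite products converge to positive limits, and $\omega_m\asymp m^{-3}$.

For $x\ne y$ we have $\operatorname{Var}(Z_x^1-Z_y^1)>0$. Indeed, if $y\ne-x$ then $(H_x^1,H_y^1)$ has full support. If $y=-x$, then $\phi(h)^2-\phi(-h)^2=4h^2s(h)$ is not constant. Hence the $\xi_x$ are almost surely distinct.

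**The coupling.** Let $\bar\eta^m$ be $\eta^m$ computed with $\bar a_{m-1}$ in place of $a_{m-1}$, and let $\bar\eta^1=\eta^1$. On the event constructed in Lemma A.2(a), $\eta^m-\bar\eta^m=O((\log N)/N)$.

Given the earlier layers, $\bar\eta^m$ is an average of $N$ independent centered vectors with bounded third moments. Their covariance converges in probability to that of $Z^m$. Lyapunov's theorem, applied conditionally layer by layer, shows that any finite collection of the $\sqrt N\bar\eta^m$ converges jointly to the corresponding $Z^m$.

Also $\mathbb E|\sqrt N\bar\eta^m|\le C$ for all $m$, which controls the tails. Therefore $(\sqrt N\eta^m\mathbf 1_{m\le m_0})_m$ converges in distribution to $(Z^m)_m$ in the separable space with norm $\sum_mm^{-3}|\cdot|$.

By Skorokhod's representation theorem, we may assume that this convergence is almost sure and that the event of Lemma A.2(a) holds for all large $N$. Fix such a realization. The rest of the proof is deterministic, and constants may now depend on $\xi$ and $t$.

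**Solving the recursion.** Fix $t<\tau_*$ and let $X_t=\{x:\tau_x>t\}$, which contains $B$. For $x\in X_t$, the function $\mathcal J_x$ is positive and continuous on $[0,\tau_x)$, with $\mathcal J_x(0)=1$. Choose $R>2$ so that these functions lie in $[2/R,R/2]$ on $[0,t]$.

Let $L\le\lceil tT\rceil$ be maximal such that $P_x^l\in[1/R,R]$ for all $l\le L$ and $x\in X_t$. The proof of Theorem 3.1(b) gives $L\ge\lfloor T/\log N\rfloor$. The asymptotics below are uniform over $x\in X_t$ and $m_0<l\le L$.

The ratio $g(K_x^m)^{4/3}/f(K_x^m)$ equals $1+O(m^{-2})$, and for fixed $m$ it tends to the $m$-th factor of $\Gamma$. The same is true of $\prod_{y\in B}g(K_y^m)^{4/(3n)}/F_m$. By dominated convergence, the products of these ratios over $m<l$ both tend to $\Gamma$. Let $\bar p^{\,l}$ be the geometric mean of $p_y^l$ over $B$. Then (7) and (8) give

$$S_l\sim\Gamma\,(q\bar p^{\,l})^{4/3},\qquad P_x^l\sim(\bar p^{\,l}/p_x^l)^{4/3}.\tag{14}$$

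Next multiply (10) by $\mu\sqrt N\,\Theta_l$. The terms with $m>m_0$ contribute $o(1)$. In the other terms, the coefficients of $\sqrt N\eta^m_x$ and $-\sqrt N\eta^m_y$ are $O(m^{-3})$, and for fixed $m$ they tend to $\omega_m$. Hence

$$\mu\sqrt N\,(p_y^l-p_x^l)=\xi_x-\xi_y+o(1).$$

Fix $y\in B$ and put $r_l=\mu\sqrt Np_y^l+\xi_y$. The numbers $\sqrt Np_x^l\asymp(T/l)^3$ are bounded below, so

$$\mu\sqrt N\,p_x^l\sim r_l-\xi_x,\qquad\mu\sqrt N\,\bar p^{\,l}\sim\Pi(r_l).\tag{15}$$

In particular $r_l>\xi_*$. Since $\varepsilon=o(K_y^l)$, equations (8), (14) and (15) and the choice of $\mu$ give, for $l<L$,

$$r_{l+1}-r_l\sim-3\gamma\mu\sqrt N\,S_l\sim-\frac3T\,\Pi(r_l)^{4/3}.$$

The function $\Pi$ is monotone, and $\Pi(r_{l+1})\sim\Pi(r_l)$ by (8) and (15). So (2) gives $\tau(r_{l+1})-\tau(r_l)\sim1/T$. Since $r_{m_0+1}\to\infty$, summing yields $\tau(r_l)=l/T+o(1)$. By (14) and (15),

$$P_x^l=\mathcal J_x(l/T)+o(1).$$

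Finally, $P_x^{L+1}/P_x^L=1+O(1/L)$, so $P_x^{L+1}$ also lies in $[1/R,R]$. Maximality forces $L=\lceil tT\rceil$, and Lemma A.3 proves part (a). ∎

The same argument gives, for $0<t<\tau_x$,

$$K_x^l\asymp\frac1l\quad(l\le\lceil tT\rceil),\qquad\gamma T\,K_x^{\lceil tT\rceil}\longrightarrow Y_x(t):=\frac{\Pi(r(t))^{4/3}}{r(t)-\xi_x}.\tag{16}$$

### A.6 Proof of Theorem 2.1(b) and (c)

Call $x$ *high* if $\xi_x\ge\xi_*$, and *low* otherwise. We consider the layers $l\le N^D$ if $n\ge2$, and the layers $l\le\lceil tT\rceil$ for a fixed $t$ if $n=1$. By (4), (6) and (7),

$$\frac{K_x^{l+1}}{K_x^l}=\frac{g(K_x^l)}{F_l}(1+O(\varepsilon)),\qquad\frac{\mathcal J^{1,l+1}(x)}{\mathcal J^{1,l}(x)}=\frac{\tilde f_x^l}{F_l}(1+O(\varepsilon)).\tag{17}$$

Let $\delta=1/(10n)$. Choose $K_-<K_+$ so that $f$ and $g$ are within $\delta$ of $1$ on $(0,K_-]$, and within $\delta$ of $2$ on $[K_+,\infty)$. Choose $c_0>0$ with $g(K)-1\ge c_0K$ on $(0,K_+]$.

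**An escape estimate.** Suppose $1/T\le K_x^l\le K_+$ and

$$F_l\le1+\tfrac34\Delta,\qquad\Delta:=g(K_x^l)-1.\tag{18}$$

Since $\varepsilon\ll c_0/T\le\Delta<1$, equation (17) gives

$$K_x^{l+1}/K_x^l\ge(1+\Delta/7)(1-O(\varepsilon))\ge1+c_0K_x^l/8.$$

So $1/K_x^l$ decreases by at least $c_0/9$ in this layer. Now start at a layer $\lceil t_0T\rceil$ where $Y_x(t_0)$ is large. If (18) keeps holding, then by (16) the variance passes $K_+$ within $CT/Y_x(t_0)+1$ layers. The constant $C$ does not depend on $t_0$.

**The batch, for $n\ge2$.** Let $*$ denote the high input of $B$. As $t_0\uparrow\tau_*$, we have $Y_*(t_0)\to\infty$, because $4/(3n)<1$. We also have $Y_x(t_0)\to0$ for every low $x$.

Choose $\alpha>0$ with $48\gamma\alpha\le c_0$ and $3\alpha K_+\le K_-$. For $t_0$ close to $\tau_*$, every low $x$ satisfies $K_x^l\le\alpha K_*^l$ at $l=\lceil t_0T\rceil$. While this holds and $K_*^l\le K_+$, Lemma A.1(1) gives, with $\Delta=g(K_*^l)-1$,

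$$g(K_x^l)\le f(K_x^l)\le1+\frac\Delta{12},\qquad F_l\le1+\frac{4\Delta}{3n}+\frac\Delta{12}\le1+\frac34\Delta.$$

The first bound shows that $K_x^l/K_*^l$ decreases. The second is (18). Hence $K_*^l$ passes $K_+$ at a layer for which $l/T$ is as close to $\tau_*$ as we wish. At that layer $K_*^l\le3K_+$, so all low variances are at most $K_-$.

In this configuration,

$$1+\frac{1-\delta}n\le F_l\le1+\frac1n+\delta.$$

By (17), $K_*^l$ is multiplied by at least $1.2$, and each low variance by at most a constant smaller than $1$. So the configuration persists, $K_*^l$ grows geometrically, and the low variances decay geometrically.

We have also shown that $F_l\le7/4$ for all $l>m_0$. For $n=1$, this bound and the smallness of the batch variance and of the low variances follow directly from (16).

**High inputs outside the batch.** For such an input, $\tau_x<\tau_*$ and $Y_x(t_0)\to\infty$ as $t_0\uparrow\tau_x$. By (16), $F_l=1+O(1/T)$ for $l/T$ in a fixed neighborhood of $\tau_x$. So if $t_0$ is close enough to $\tau_x$, condition (18) holds from layer $\lceil t_0T\rceil$ until $K_x^l$ passes $K_+$. This happens with $l/T$ as close to $\tau_x$ as we wish. Afterwards each layer multiplies $K_x^l$ by at least $\frac47(2-\delta)(1-O(\varepsilon))>1.05$.

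**Summing the layers.** Fix $\beta>0$, and discard the layers for which $l/T$ is within $\beta$ of $0$, $\tau_x$ or $\tau_*$. By (16), the two preceding steps and Lemma A.1, the following limits hold uniformly over the remaining layers.

- The factor $\tilde f_x^l$ tends to $2$ if $x$ is high and $l/T>\tau_x$, and to $1$ otherwise.
- The factor $F_l$ tends to $1+1/n$ if $l/T>\tau_*$, and to $1$ otherwise.

On the $O(\beta T)$ discarded layers, the second ratio in (17) lies in $[\frac16,6]$. Summing the logarithms of these ratios and letting $\beta\to0$ proves (b) and (c). ∎
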